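# Simulation Selection with $k$ Alternatives: Optimality to Within the Cost of About $\sqrt k$ Replications

Claude

*Autonomous unpublished manuscript*

Chick and Gans (2009) ask how to simulate $k$ alternatives, and when to stop and implement one, if replications cost money and delay a discounted payoff. They solve a diffusion approximation for $k=1$ and propose heuristics for $k>1$. This paper gives a procedure whose expected net present value (NPV) falls short of the optimum by at most the cost of $\sqrt k$ replications, times logarithmic factors. It determines the optimal NPV to the same accuracy.

For comparison, let $c$ be the cost of one replication and let the priors be identical. Relative to perfect information, the optimal policy itself then loses the cost of about $c^{-1/3}+\min\{k,1/c\}$ replications.

Section A defines the problem, reviews earlier work, and introduces a screening problem that has a Gittins index. Section B discusses the diffusion problem that governs a near tie between two alternatives.

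Section C specifies the procedure and states the main results. These include a threshold, $k\approx c^{-1/2}$, above which hierarchical Gittins-index policies are asymptotically optimal and below which they are not.

Section D provides the mathematical proofs. Section E describes computational issues and the limits of the results.

## Section A: Background: Stoppable Bandits and Simulation Selection

### A.1. The Simulation Selection Problem

Alternatives $i=1,\dots,k$ have independent unknown values $\theta_i\sim\texttt{Normal}(\mu_{0i},v_{0i})$. Given these values, replications are independent, and those of alternative $i$ are $\texttt{Normal}(\theta_i,\sigma_i^2)$. Alternative 0, "do nothing," has $\theta_0=\sigma_0=0$. Each replication costs $c>0$ and discounts the future by $\Delta=1-\delta\in(0,1]$.

A policy $\pi$, possibly randomized, chooses replications one at a time, stops after $T$ of them, and implements an alternative $I$. With $D(t)=\sum_{u=0}^{t-1}\Delta^u$, its expected NPV is $V^\pi=\mathrm E[-cD(T)+\Delta^T\theta_I]$.

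Let $\theta^*=\max_{0\le i\le k}\theta_i$ and $\kappa(x)=c+\delta x$. Because $1-\Delta^T=\delta D(T)$, the loss relative to perfect information is
$$R^\pi=\mathrm E[\theta^*]-V^\pi=\mathrm E[\mathcal L],\qquad \mathcal L=\kappa(\theta^*)D(T)+\Delta^T(\theta^*-\theta_I).\tag{1}$$
Set $V^*=\sup_\pi V^\pi$ and $R^*=\inf_\pi R^\pi$.

We study replications that are cheap and fast relative to the stakes. Put
$$L=\lceil\log(k/c)\rceil,\qquad q=\min\{k,1/c\}.$$

**ASSUMPTION 1.** *For a constant $B\ge1$, we have $|\mu_{0i}|\le B$ and $v_{0i},\sigma_i^2\in[1/B,B]$ for all $i\ge1$, and $\delta\le Bc$. Moreover, $cL^5\le1$, and $c$ is below a positive constant that depends only on $B$.*

This assumption holds throughout. It allows $k$ to range from 1 to about $\exp(c^{-1/5})$, and it includes the undiscounted case. A known alternative of value $m$ can replace alternative 0: subtract $m$ from all values and replace $c$ by $c+\delta m$. Discounting without sampling costs is therefore covered when $m$ is a positive constant.

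The letter $C$ denotes constants that depend only on $B$. We write $a\lesssim b$ if $a\le CL^pb$ for an absolute constant $p$, and $a=\tilde O(b)$ if $|a|\lesssim b$.

### A.2. Earlier Results

Simulation selection is a stoppable bandit in the sense of Glazebrook (1979). Call a policy *hierarchical* if each alternative $i$ has a stopping time $T_i\le\infty$, determined by its own output, such that $i$ is replicated at most $T_i$ times and can be implemented only after exactly $T_i$ replications. For fixed $T_i$, a Gittins-index rule is best. Chick and Gans (2009, online companion, §A.3) show numerically that one natural choice of the $T_i$ is suboptimal. They leave open whether another choice is optimal.

Without discounting, the case $k=1$ is the testing problem of Chernoff (1961, 1965), whose Bayes risk has order $c^{2/3}$. Chick and Frazier (2012) use it to build heuristics for $k>1$. Fudenberg et al. (2018), Liang et al. (2022) and Adusumilli (2022) identify optimal allocations for two unknown alternatives in continuous time. Russo (2020) and Chick et al. (2026) review the use of such special cases for larger problems. For a fixed budget and fixed $k$, Komiyama et al. (2024) show that near ties between the two best Bernoulli alternatives determine the Bayes regret up to a constant factor.

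A separate literature bounds the ratio $V^\pi/V^*$. It provides approximation schemes when one inspection reveals a value (Fu et al. 2023, Beyhaghi and Cai 2023), and constant factors for multistage or budgeted learning (Bowers et al. 2025, Chawla et al. 2025, Guha 2026). Here $V^*$ is bounded away from zero, so a fixed ratio permits a shortfall worth on the order of $1/c$ replications. We know of no earlier policy for $k\ge3$ that is proved to satisfy $R^\pi/R^*\to1$ in this model as $c\to0$, other than the solution of the full dynamic program.

### A.3. A Screening Problem with a Gittins Index

Let $n=L^4$. The *screening problem* changes the rules in two ways. One, the $n$th replication of an alternative discloses its true value. Two, only a disclosed alternative may be implemented. Alternative 0 counts as disclosed. Let $R_{\rm scr}$ be the minimal loss (1) under these rules.

Suppose that alternative $j$ has received $t<n$ replications. Its index $G_{j,t}$ is the root $m$ of
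$$\sup_{1\le\tau\le n-t}\mathrm E\big[-\kappa(m)D(\tau)+\Delta^\tau(\theta_j-m)^+\mathbf 1\{t+\tau=n\}\big]=0.\tag{2}$$
The expectation is under the current posterior, and $\tau$ is a stopping time for further output of $j$. The left side is convex and nonincreasing in $m$ and takes both signs, so the root is unique. A disclosed alternative has index $G_{j,n}=\theta_j$.

The *index rule* chooses an alternative with the largest current index, with ties going to the smallest label. It implements that alternative if it is disclosed, and otherwise replicates it once. Its optimality is an instance of the index theorem.

**LEMMA 1.** *(Gittins and Jones 1974, in the retirement form of Whittle 1980.) Suppose that the alternatives are independent Markov chains. Each can be advanced a bounded number of times, at cost $c$ and discount $\Delta$ per step, and can be implemented only in its final state, for an integrable payoff. Then it is optimal always to choose the alternative whose break-even retirement payment is largest.*

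See Varaiya et al. (1985) for unbounded payoffs, and Dumitriu et al. (2003) and Kleinberg et al. (2016) for $\Delta=1$.

## Section B: Discussion of the Diffusion Problem for a Near Tie

The screening problem resolves near ties for free. By (1), discounting acts on a near tie at level $x$ like an added sampling cost $\delta x$. The relevant diffusion problem is therefore Chernoff's undiscounted test.

In standard units, one observes a Brownian motion $X_s$ with unknown drift $z$ and unit variance. One pays 1 per unit of time and loses $|z|$ by announcing the wrong sign of $z$. The state $(y,s)$ means that the posterior of $z$ is $\texttt{Normal}(y,1/s)$.

**LEMMA 2.** *(a) The optimal continuation set is $\{|y|<b(s)\}$, where $b$ is positive and nonincreasing, and $b(s)\le C\min\{s^{-2},\sqrt{\log(2+1/s)/s}\}$. In particular, its area $K=2\int_0^\infty b(s)\,ds$ is finite.*

*(b) Let $\tilde b\ge b$ be measurable and let $0<s_1<s_2$. Let $\tau$ be the earlier of $s_2$ and $\inf\{s\ge s_1:|X_s/s|\ge\tilde b(s)\}$. The test that announces the sign of $X_\tau$ satisfies*
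$$\int\mathrm E_z\big[\tau-s_1+|z|\mathbf 1_{\rm wrong}\big]dz\le2\int_{s_1}^\infty\tilde b(s)\,ds+\frac1{2s_2}.$$

*(c) For $u>0$ and $h\ge1$, every test, randomized or not, with duration $\tau$ satisfies*
$$\int e^{-|z|/u}\,\mathrm E_z\big[\min\{\tau,h\}+|z|\mathbf 1_{\rm wrong}\big]dz\ge K-\frac{C\log^3(2+u)}u-Cu\,2^{-h/2}.$$

The shape of $b$ is classical. We prove the lemma because we need its uniform error terms.

For a pair $i>j\ge0$, write $\sigma=\sigma_i+\sigma_j$, $p_i=\sigma_i/\sigma$ and $p_j=\sigma_j/\sigma$. Define the pair's *level* $x$ and *difference* $z$ by
$$\theta_i=x+p_iz,\qquad\theta_j=x-p_jz.\tag{3}$$
When $j=0$, this gives $x=0$ and $z=\theta_i$. If $x$ is known, a replication of either simulated alternative is equivalent to one $\texttt{Normal}(z,\sigma^2)$ observation. The idea of making two alternatives equally informative in this way appears in the minimax analysis of Adusumilli (2022).

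Let $F_i$ be the distribution function of $\theta_i$, and let $f_i$ be its density when $i\ge1$. The intensity of ties for first place at level $x$ is
$$\Pi_{ij}(dx)=f_i(x)\prod_{0\le l\le k,\ l\ne i,j}F_l(x)\;F_j(dx).$$
The loss that we will attribute to near ties is
$$R_{\rm tie}=K\sum_{0\le j<i\le k}(\sigma_i+\sigma_j)^{4/3}\int(c+\delta x)^{2/3}\,\Pi_{ij}(dx).\tag{4}$$

## Section C: A Selection Procedure for Any Number of Alternatives

### C.1. The Procedure

The procedure imitates the index rule, reduces the finalists to at most two by elimination in the style of Paulson (1964), and then applies the boundary $b$.

**Procedure SR (screen and run off).**

1. *Screening.* Set $n'=\lceil L^9\sqrt q\rceil$ and run the index rule. When alternative $j$ completes its $n$th replication, with posterior $\texttt{Normal}(\mu_j,v_j)$, run $n'$ more replications of it, with average $\bar X_j$. In place of the disclosed value, use
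$$\theta_j'=\mu_j+\sqrt{\alpha_j}\,(\bar X_j-\mu_j),\qquad\alpha_j=\frac{v_j}{v_j+\sigma_j^2/n'}.$$
When the rule would implement, let $S$ consist of 0 and the alternatives that reached $n$ replications.

2. *Elimination.* Set $Q\leftarrow S$ and $\gamma\leftarrow\gamma_1=1/(L\sqrt{n'})$. REPEAT:

   (a) Estimate each $\theta_j$, $j\in Q$, from $\lceil L^2/\gamma^2\rceil$ new replications, using the estimate 0 for $j=0$. Remove from $Q$ every alternative whose estimate trails the leader's by more than $6\gamma$.

   (b) If the leader is more than $2\gamma$ ahead of every other member of $Q$, implement it.

   (c) Otherwise, if $|Q|=2$, go to Step 3.

   (d) Otherwise, implement the leader if $\gamma\le c^{1/3}$, and halve $\gamma$ if not.

3. *Runoff.* Let $Q=\{i,j\}$ with $i>j$. At clock time $t$, let $\bar X_i(t)$ and $\bar X_j(t)$ be the averages of $p_it$ and $p_jt$ new replications, with $\bar X_0=0$. Fractional sample sizes are defined by interpolating partial sums with independent Brownian bridges of matching variance. Set
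$$\hat x_t=p_j\bar X_i(t)+p_i\bar X_j(t),\qquad\hat\lambda_t=\Big[\sigma^2\kappa\big((\hat x_t-L/\sqrt t)^+\big)\Big]^{1/3}.$$
Stop at the first $t\ge n$ for which
$$|\bar X_i(t)-\bar X_j(t)|\ge\hat\lambda_t\,b(\hat\lambda_t^2t/\sigma^2),$$
or at $t=c^{-2}$ if that is earlier. Implement the alternative with the larger average.

A runoff that stops at time $t$ uses at most $t+2$ replications.

### C.2. Main Results

**THEOREM 1.** *Under Assumption 1,*
$$R^*=R_{\rm scr}+R_{\rm tie}+\tilde O(c\sqrt q)\qquad\text{and}\qquad V^*-V^{\rm SR}\lesssim c\sqrt q .$$

The comparison is with all policies for the original discrete-time problem. The factor $\sqrt q$ comes from balancing two losses. Estimating the finalists costs about $cn'$, and the remaining error in their estimates adds about $cq/n'$ to the screening loss.

The next result shows what is lost when stopping decisions are made separately for each alternative.

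**THEOREM 2.** *(a) The hierarchical Gittins-index policy with $T_i\equiv n+\lceil L^9c^{-1/2}\rceil$ satisfies $V^*-V^\pi\lesssim\sqrt c$.*

*(b) If $k\ge2$, every hierarchical policy satisfies $\sqrt c\lesssim R^\pi$.*

**COROLLARY 1.** *(a) If $k$ is fixed, then $R^*=R_{\rm tie}+\tilde O(c)$, and SR is optimal to within the cost of a polylogarithmic number of replications.*

*(b) If $k\ge2$ and the priors are identical, then $c^{2/3}+cq\lesssim R^*\lesssim c^{2/3}+cq$, and*
$$R^{\rm SR}/R^*=1+\tilde O(c^{1/6}).$$

*(c) In the setting of (b), let $c\to0$ with $\log k/\log(1/c)\to\alpha<\infty$. The ratio of the least hierarchical loss to $R^*$ tends to infinity if $\alpha<1/2$, and to 1 if $\alpha>1/2$.*

## Section D: Mathematical Proofs

A quantity is *negligible*, and is denoted $\omega$, if it is at most $Ce^{-L^2/C}$. It remains negligible after multiplication by a fixed power of $k/c$. In this section, $\lesssim$ and $\tilde O$ allow an added negligible term. By Assumption 1, we may take $L$ larger than any constant that depends only on $B$.

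A normal variable is *typical* if it is within $L$ standard deviations of its mean. When all the $\theta_i$ are typical, $\theta^*\le2BL$ and $\kappa(\theta^*)\lesssim c$. SR uses at most a fixed power of $k/c$ replications. By the Cauchy–Schwarz inequality, events of negligible probability therefore contribute negligibly to its loss.

We use the following identity, which holds for any integer $0\le N\le T$ and any number $M$:
$$\mathcal L=\ell+\Delta^N\big[\kappa(M)D(T-N)+\Delta^{T-N}(M-\theta_I)\big],\qquad\ell=cD(N)+\theta^*-\Delta^NM.\tag{5}$$

**Proof of Lemma 2.** The posterior mean $Y_s$ has independent centered normal increments, with variance $1/s-1/s'$ over $[s,s']$. The loss from stopping is
$$\psi(y,s)=\tfrac12(\mathrm E_{y,s}|z|-|y|).$$
It satisfies $\psi(y,s)\le s^{-1/2}e^{-sy^2/2}$ and $\int\psi(y,s)\,dy=1/(2s)$. The Bayes risk is $\rho=\frac12\mathrm E_{y,s}|z|-v$, where
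$$v(y,s)=\sup_{\tau\ge s}\mathrm E_{y,s}\big[|Y_\tau|/2-(\tau-s)\big].$$

(a) The function $v$ is continuous, and it is even and $\frac12$-Lipschitz in $y$. Hence $v-|y|/2$ is nonincreasing in $|y|$. Accumulating variance $a<1/s$ in $Y$ costs $s^2a/(1-sa)$, which increases with $s$, so $v$ is nonincreasing in $s$. Also $v(0,s)>0$, because waiting a short time $h$ gains order $\sqrt h$. These facts give a positive, nonincreasing boundary $b$.

We next derive an early-exercise representation (cf. Jacka 1993). The process $v(Y_s,s)-s$ is a supermartingale. The process $v(Y_s,s)$ is a submartingale, as one sees by replacing $\tau$ with $\max\{\tau,s'\}$. The compensator of $v(Y_s,s)$ is therefore absolutely continuous.

Its rate is 1 in the open continuation set. Its rate is 0 in the interior of the stopping set, where $v=|y|/2$ and $y\ne0$. The monotone boundary has Lebesgue measure zero, so no time is spent on it. Thus
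$$\rho(Y_s,s)+\int^s\mathbf 1\{|Y_r|<b(r)\}\,dr\quad\text{is a martingale.}\tag{6}$$
Since $0\le\rho\le s^{-1/2}$, it follows that
$$\rho(y,s)=\int_s^\infty\mathrm P_{y,s}(|Y_r|<b(r))\,dr,\qquad\int\rho(y,s)\,dy=2\int_s^\infty b(r)\,dr.\tag{7}$$

The last integral is at most $1/(2s)$, so $b(s)\le s^{-2}$ by monotonicity. If $y=b(2s)\ge s^{-1/2}$, the probability in (7) is at least $0.4$ for $s<r<2s$. Then $0.4s\le\psi(y,s)\le s^{-1/2}e^{-sy^2/2}$, which gives the other bound on $b$.

(b) Give $z$ Lebesgue measure as its prior. Then $Y_s=X_s/s$ also has Lebesgue measure as its marginal, and the integral in question equals
$$\int\mathrm E_{y,s_1}[\tau-s_1+\psi(Y_\tau,\tau)]\,dy.$$
We have $\psi=\rho$ at $\tau$ unless $\tau=s_2$. By (6), the integrand is at most
$$\rho(y,s_1)+\int_{s_1}^{s_2}\mathrm P_{y,s_1}\big(b(r)\le|Y_r|<\tilde b(r)\big)dr+\mathrm E_{y,s_1}\psi(Y_{s_2},s_2).$$
Integrating over $y$ and using (7) proves (b).

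(c) First take the prior $\texttt{Normal}(0,1/s)$, and put $\tau'=\min\{\tau,h\}$. The expected loss is at least $\mathrm E[\tau'+\psi\mathbf 1\{\tau'<h\}]$, with $\psi$ evaluated at stopping.

Consider the odd integers $1\le j<h-2$ in decreasing order. Modify the rule so that it stops at elapsed time $j$ whenever its conditional probability of continuing past $j+2$ exceeds $1/2$. This saves at least 1 in expected time and adds $\psi\le1$. The modified rule reaches $h$ with probability at most $C2^{-h/2}$. The original loss is therefore at least $\rho(0,s)-C2^{-h/2}$.

Because $\operatorname{Var}(Y_r)\le1/s$, (7) and part (a) give
$$\sqrt{2\pi/s}\,\rho(0,s)\ge\int_s^\infty2b(r)\big(1-sb(r)^2/2\big)dr\ge K-C\sqrt s\log^{3/2}(2+1/s).$$
The left side is also nonnegative.

Now take $s=1/(u\xi)^2$, with $\xi$ standard normal. Then $\mathrm E[e^{-sz^2/2}]=e^{-|z|/u}$ and $\mathrm E\sqrt{2\pi/s}=2u$. Splitting at $|\xi|=1/u$ shows that
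$$\mathrm E\min\{K,C\sqrt s\log^{3/2}(2+1/s)\}\le C\log^3(2+u)/u .$$
Averaging the bounds for the normal priors over $s$ proves (c). □

Before proving Theorem 1, we establish four lemmas. The first bounds the frequency of ties. We apply it to both prior and posterior distributions.

**LEMMA 3.** *Let $\xi_0=0$. Let $\xi_1,\dots,\xi_{k'}$, with $k'\le k$, be independent normal variables with arbitrary means and standard deviations at least $\varsigma\in[c^2,1]$. Define $f_i$ and $\Pi_{ij}$ from them. Let $u_0=A\varsigma/L$, where $A\ge1$ depends only on $B$.*

*Let $M_{-i}=\max_{l\ne i}\xi_l$. Let $\Gamma_{-i}$ be the gap between the two largest variables other than $\xi_i$, or $\infty$ if there is only one. Let $\nu(u)$ count the variables within $u$ of the overall maximum. Then:*

*(a) For $|y-x|\le u_0$,*
$$f_i(y)\le\frac{CL}\varsigma\mathrm P(\xi_i>x)+\omega,\qquad\mathrm P(\xi_i>x-u_0)\le\frac{CL}\varsigma\mathrm E(\xi_i-x)^++\omega.$$

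*(b) For $u>0$,*
$$\sum_{j<i}\Pi_{ij}(\mathbb R)\le\sum_{i\ge1}\mathrm Ef_i(M_{-i})\le\frac{CL}{\varsigma},\qquad\sum_{i\ge1}\mathrm E[f_i(M_{-i});\Gamma_{-i}\le u]\lesssim\frac u{\varsigma^2}.$$

*(c) For $u\le u_0$, we have $\mathrm P(\nu(u)\ge2)\le CLu/\varsigma$ and $\mathrm E[\nu(u);\nu(u)\ge3]\lesssim(u/\varsigma)^2$.*

*(d) Let the functions $h_{ij}(x,z)\ge0$ vanish for $|z|>u_0$. Let $h$ be the value of $h_{ij}$ for the two largest variables, in the coordinates (3). Then*
$$\mathrm E[h;\text{ all }\xi_l\text{ typical}]\le\sum_{j<i}\iint(1+CL|z|/\varsigma)\,h_{ij}(x,z)\,dz\,\Pi_{ij}(dx).$$

**Proof of Lemma 3.** (a) If $x$ is typical, $f_i$ varies by a bounded factor on $[x-u_0,x+u_0]$. Otherwise it is negligible there. This proves the first inequality, which in turn gives $\mathrm P(\xi_i>x-u_0)\le C\mathrm P(\xi_i>x)+\omega$. Integrating $f_i(y)\le(CL/\varsigma)\mathrm P(\xi_i>y)$ over typical $y>x$ completes the second.

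(b) We prove both bounds with $f_i(x)$ replaced by $\bar f_i(x)=\sup_{|y-x|\le u_0}f_i(y)$. The first follows from (a), because $\sum_i\mathrm P(\xi_i>M_{-i})\le1$. Likewise, the second sum is at most $\omega$ plus $CL/\varsigma$ times the probability that the second and third largest variables are within $u$.

For $u>u_0$, bound that probability by 1. For $u\le u_0$, the event requires some $\xi_l$, $l\ge1$, to be within $u$ of the second largest of the others. By (a), its probability is at most
$$\frac{CLu}{\varsigma}\sum_l\mathrm P(\xi_l\text{ is among the two largest})+\omega,$$
and the sum is at most 2.

(c) If $\nu(u)\ge2$, some $i\ge1$ has $|\xi_i-M_{-i}|\le u$. If $\nu(u)\ge3$, at least $\nu(u)-1$ such $i$ also have $\Gamma_{-i}\le u$. Given the other variables, the probability that $|\xi_i-M_{-i}|\le u$ is at most $2u\bar f_i(M_{-i})$. Apply the bounds just proved.

(d) For $j\ge1$, the change of variables (3) has unit Jacobian. At typical points with $|z|\le u_0$,
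$$f_i(x+p_iz)f_j(x-p_jz)\le(1+CL|z|/\varsigma)f_i(x)f_j(x).$$
Every other variable must lie below $\min\{\xi_i,\xi_j\}\le x$. For $j=0$ the argument is the same, with $x=0$ and without the factor $f_j$. □

The next lemma concerns the index rule in the screening problem. Let $S$ be its final set of disclosed alternatives, and let $M=\max_{j\in S}\theta_j$. Define the events
$$\mathcal A_u=\{\text{two members of $S$ have values in }[M-u,M]\},\qquad\mathcal M=\{\theta_j>M-L^{-3}\text{ for some }j\notin S\}.$$

**LEMMA 4.** *Let $u\le L^{-3}$, and let $\nu$ refer to $\theta_0,\dots,\theta_k$.*

*(a) $R_{\rm scr}\lesssim cq$ and $\mathrm E|S|\le C$.*

*(b) $\mathrm P(\mathcal A_u)\lesssim u$.*

*(c) $\mathrm P(\mathcal M)\lesssim cq$, and $\mathrm P(\mathcal M\cap\mathcal A_u)+\mathrm P(\mathcal M\cap\{\nu(u)\ge2\})\lesssim cqu$.*

**Proof of Lemma 4.** We use running minima of the indices, as in Weber (1992). Define all output in advance, and put
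$$\underline G_j=\min_{t<n}G_{j,t},\qquad W_j=\min\{\underline G_j,\theta_j\},\qquad W_0=0.$$
Fix $j\ge1$. Let $J\subset[0,\infty)$ be the half-line of index values for $j$ that have priority over every $W_l$ with $l\ne j$. It depends only on the other alternatives.

The current index of $l$ is always at least $W_l$. Moreover, $l$ cannot be implemented without being chosen at some time when its index equals $W_l$. It follows that
$$j\in S\iff\underline G_j\in J,\qquad I=j\iff W_j\in J.\tag{8}$$
After at most $n$ replications, a posterior standard deviation is at least $1/(CL^2)$. Lemma 3(a) thus applies to such posteriors with $u_0=L^{-3}$.

(a) Disclosing every alternative loses $\tilde O(ck)$, and doing nothing loses $\tilde O(1)$. This bounds $R_{\rm scr}$.

If $\underline G_j\in J$, then $m=G_{j,n-1}\ge0$, and (2) gives $\mathrm E(\theta_j-m)^+\ge c$ under the posterior at that stage. So $m$ exceeds the posterior mean by at most $L$ posterior standard deviations. Outside a negligible event, therefore, $\underline G_j\le\theta_j+4B/L$.

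Write the output of $j$ as $\theta_j$ plus noise, and raise $\theta_j$ by $4B/L$ with the noise held fixed. Every posterior mean of $j$ rises. By coupling the innovations in (2), no index of $j$ falls. The shift thus carries the outcomes just described into $\{W_j\in J\}$.

For typical $\theta_j$, the shift changes the prior density by a bounded factor. Hence $\mathrm P(j\in S)\le C\mathrm P(I=j)+\omega$. Sum over $j$.

(b) Condition on the other alternatives and on the first $n$ outputs of $j$. By (8), this determines whether $j\in S$. Suppose that $j\in S$, and let $i$ be the other alternative whose $W_i$ has highest priority. Then $0\le W_i\le\theta_i$. Either $i$ or $j$ is implemented, and $\theta_j>W_i$ implies $I=j$.

The implemented alternative has value $M$. On $\mathcal A_u$, therefore, some $j\in S\setminus\{0\}$ either loses with $\theta_j\in[\theta_i-u,\theta_i]$, or wins with $\theta_j\le u$, in which case $\theta_j\in[W_i,W_i+u]$. Lemma 3(a) bounds the conditional probability of each interval by $\tilde O(u)$ times that of $\{I=j\}$. Sum over $j$.

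(c) If $k\ge1/c$, then $cq=1$, and part (b) and Lemma 3(c) suffice. Otherwise condition on the final history. We may suppose that $M\le2BL$.

Each $j\notin S$ has index at most $M$. Taking $\tau=n-t$ in (2), and using $\Delta^n\ge1/2$, gives
$$\mathrm E(\theta_j-M)^+\le2n\kappa(M)\lesssim c.$$
By Lemma 3(a), $\mathrm P(\theta_j>M-L^{-3})\lesssim c$. So $\mathcal M$ has conditional probability $\tilde O(ck)$. The history determines $\mathcal A_u$, which gives the bounds on $\mathrm P(\mathcal M)$ and $\mathrm P(\mathcal M\cap\mathcal A_u)$.

Finally, if $\nu(u)\ge2$ and $\mathcal A_u$ fails, some $j\notin S$ has $|\theta_j-M_{-j}|\le u$, where $M_{-j}\ge M$. By Lemma 3(a), this has conditional probability $\tilde O(uc)$ for each $j$. □

We now show that substituting estimates for disclosed values has only a second-order effect on the screening loss.

**LEMMA 5.** *Run Step 1 with any integer $n'\in[L^9,c^{-3}]$. Let $N$ count its replications, excluding the batches of size $n'$, and let $M=\max_{j\in S}\theta_j$. Then $\ell$ in (5) satisfies $\mathrm E\ell\le R_{\rm scr}+\tilde O(cq/n')$.*

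**Proof of Lemma 5.** Let $\mathcal H$ be generated by the first $n+n'$ outputs of all alternatives, whether or not they are run. Define $\theta_j'$ for every $j$, with $\theta'_0=0$, and let $\bar\theta=\mathrm E[\theta\mid\mathcal H]$.

Given the first $n$ outputs of all alternatives, the vectors $\theta'$ and $\theta$ have the same distribution. Step 1 is therefore an exact copy of the screening problem, with values $\theta'$. Lemma 4 applies to it, and we mark the corresponding events with primes. In particular, if
$$\phi(y)=\max_jy_j-\Delta^N\max_{j\in S}y_j,$$
then $\mathrm E[cD(N)+\phi(\theta')]=R_{\rm scr}$, while $\ell=cD(N)+\phi(\theta)$.

Put $\eta=L/\sqrt{n'}\le L^{-7/2}$. We have $\theta_j'-\bar\theta_j=(1-\sqrt{\alpha_j})(\theta_j'-\mu_j)$ and $1-\alpha_j\le\sigma_j^2/(n'v_j)$. Outside a negligible event, for all $j$,
$$|\theta_j'-\bar\theta_j|\le CL^3/n'\le\eta,\qquad|\theta_j-\bar\theta_j|\le B\eta.\tag{9}$$

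Let $\chi=1-\Delta^N+\mathbf 1_{\mathcal M'}$. Since $N\le kn$, we always have $1-\Delta^N\lesssim cq$. Lemmas 3(c) and 4(c) give
$$\mathrm E\chi\lesssim cq,\qquad\mathrm E[\chi;\nu'(C\eta)\ge2]\lesssim cq\eta.\tag{10}$$

The function $\phi$ is 2-Lipschitz in the maximum norm. Off $\mathcal M'$, it equals $(1-\Delta^N)\max_jy_j$ for all $y$ within $C\eta$ of $\theta'$. Hence
$$\mathrm E[\phi(\bar\theta)-\phi(\theta')]\lesssim\mathrm E\chi/n'\lesssim cq/n'.$$

It remains to compare $\phi(\theta)$ with $\phi(\bar\theta)$. Let $i$ maximize $\bar\theta_i$. On $\mathcal M'$, apply Jensen's inequality given $\mathcal H$ to the maximum over $S$. Off $\mathcal M'$, use the preceding formula for $\phi$. Together these yield
$$\mathrm E[\phi(\theta)-\phi(\bar\theta)]\le\mathrm E[\chi\,(\theta^*-\theta_i)]+\omega .$$
By (9), $\theta^*-\theta_i\le C\eta\,\mathbf 1\{\nu'(C\eta)\ge2\}$. By (10), the right side is $\tilde O(cq\eta^2)=\tilde O(cq/n')$. □

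The last lemma converts Lemma 2 to the original units. Let $t$ be the stopping time of Step 3. In the coordinates (3), define
$$r_{ij}(x,z)=\mathrm E\big[\kappa(x)(t-n)+|z|\mathbf 1_{\rm wrong}\big].$$

**LEMMA 6.** *Let $0\le x\le2BL$, with $x=0$ if $j=0$. Put $\lambda=(\sigma^2\kappa(x))^{1/3}$ and $H=L^2c^{-2/3}$.*

*(a) For $0<u\le1$, every test that uses a random number $t$ of $\texttt{Normal}(z,\sigma^2)$ observations, in discrete or continuous time, satisfies*
$$\int e^{-|z|/u}\,\mathrm E_z\big[\kappa(x)\min\{t,H\}+|z|\mathbf 1_{\rm wrong}\big]dz\ge K\lambda^2-\tilde O(c/u).$$

*(b) We have $\int_{-1}^1r_{ij}(x,z)\,dz\le K\lambda^2+\tilde O(c)$ and $\int_{-1}^1|z|\,r_{ij}(x,z)\,dz\lesssim c$.*

**Proof of Lemma 6.** Measure $z$ and losses in units of $\lambda$, and set $s=\lambda^2t/\sigma^2$. This gives the standard problem, and integrals over $z$ scale by $\lambda^2$. Part (a) follows from Lemma 2(c), because $c/C\le\lambda^3\lesssim c$ and $\lambda^2H/\sigma^2\ge L^2/C$.

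For (b), let $Z_i$ and $Z_j$ be the standard Brownian motions that drive the interpolated output. Then
$$t(\bar X_i-\bar X_j)=zt+\sigma[Z_i(p_it)-Z_j(p_jt)],\qquad t\hat x_t=xt+\sigma[p_jZ_i(p_it)+p_iZ_j(p_jt)].$$
These Gaussian processes are uncorrelated and hence independent. The law of the second does not depend on $z$, so we may condition on it. Outside a negligible event, $|\hat x_t-x|\le L/\sqrt t$ throughout $[n,c^{-2}]$, by the reflection principle on dyadic intervals.

For such a path, $\beta=\hat\lambda_t/\lambda$ lies in $[1-\zeta/\sqrt s,\,1]$, where $\zeta=2BL\lambda/\sigma$. In standard units the runoff uses the boundary $\tilde b(s)=\beta b(\beta^2s)$. This is the optimal boundary at time $s$ for the smaller sampling cost $\beta^3$, so
$$b(s)\le\tilde b(s)\le b\big((\sqrt s-\zeta)^2\big).$$
Set $\tilde b=b$ after the terminal time. The starting time satisfies $\sqrt{s_1}=\lambda L^2/\sigma\ge2\zeta$. Therefore
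$$2\int_{s_1}^\infty\tilde b(s)\,ds\le K+4\zeta\int_\zeta^\infty b(r^2)\,dr=K+\tilde O(\lambda).$$
Lemma 2(b) now gives the first inequality. Its terminal term is $\sigma^2c^2/2$ in the original units.

Next apply part (a) to the runoff itself, with $u=L^{-2}$. The range $|z|>1$ is negligible, and the first $n$ time units contribute $\tilde O(c)$. Subtracting the result from the first inequality gives
$$\int_{-1}^1(1-e^{-L^2|z|})\,r_{ij}(x,z)\,dz\lesssim c.$$
The weight is at least $|z|/2$ on $[-1,1]$, which proves the second inequality. □

**Proof of Theorem 1.** We show that SR loses at most $R_{\rm scr}+R_{\rm tie}+\tilde O(c\sqrt q)$, and that every policy loses at least $R_{\rm scr}+R_{\rm tie}-\tilde O(c\sqrt q)$.

*Upper bound.* Use the notation of Lemma 5. By (5),
$$\mathcal L\le\ell+\kappa(M)(T-N)+(M-\theta_I),$$
and $\mathrm E\ell\le R_{\rm scr}+\tilde O(c\sqrt q)$. Because $\mathrm E|S|\le C$, the batches in Step 1 and the first round of Step 2 contribute $\tilde O(cn')=\tilde O(c\sqrt q)$.

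Outside a negligible event, all estimates in Step 2 are accurate to within the current $\gamma$. Then the best member of $S$ is never removed. Removed alternatives are more than $4\gamma$ below $M$, and survivors are within $8\gamma$ of $M$. So Step 2(b) makes no error. Step 3 is run only on the two best members of $S$, and only when $|z|\le4\gamma_1$.

Given $\mathcal H$, the $\theta_j$ are independent normal variables with standard deviations at least $\varsigma=1/(C\sqrt{n'})$, and $8\gamma_1\le C\varsigma/L$. Apply Lemma 3(c) to the members of $S$. A later round with accuracy $\gamma$ takes place only if $\nu(16\gamma)\ge3$, and it samples at most $\nu(16\gamma)$ alternatives. Its expected size is thus $\tilde O(\varsigma^{-2})=\tilde O(n')$, and there are at most $CL$ rounds.

An exit through Step 2(d) requires $\nu(8\gamma)\ge3$ and $\gamma\le c^{1/3}$. Its error is at most $2\gamma$, so it contributes $\tilde O(\gamma^3n')=\tilde O(cn')$.

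We turn to the runoff, whose output is new. Since $\kappa(M)\le(1+B|z|)\kappa(x)$, its contribution is at most $\tilde O(c)$ plus the expectation of
$$h_{ij}(x,z)=(1+B|z|)\,r_{ij}(x,z)\,\mathbf 1\{|z|\le4\gamma_1,\ 0\le x\le2BL\},$$
evaluated at the two best members of $S$. There are two cases.

One, this pair is the best pair among all alternatives. Lemma 3(d) for the priors, Lemma 6(b) and Lemma 3(b) bound this part by
$$\sum_{j<i}\int\big(K\lambda^2+\tilde O(c)\big)\,\Pi_{ij}(dx)+\omega=R_{\rm tie}+\tilde O(c).$$

Two, some alternative outside $S$ is better than a member of the pair. If $h_{ij}\ne0$, then (9) implies $\mathcal M'\cap\mathcal A'_{C\eta}$. That event belongs to $\mathcal H$ and has probability $\tilde O(cq\eta)$ by Lemma 4(c). Given $\mathcal H$, the same three results, applied to the posteriors of the members of $S$, bound the expectation of $h_{ij}$ by $\tilde O(c^{2/3}/\varsigma)$. The product is $\tilde O(c^{5/3}q)$. This is $\tilde O(c\sqrt q)$ because $q\le1/c$, and the upper bound follows.

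*Lower bound.* Fix a policy with finite loss. By truncation and dominated convergence, we may assume that $T$ is bounded. Let $N_j$ count the replications of $j$, and now define
$$N=\sum_j\min\{N_j,n\},\quad S=\{0,I\}\cup\{j:N_j\ge n\},\quad M=\max_{j\in S}\theta_j,\quad g=\theta^*-M.$$

A screening policy can imitate the given policy. It generates output beyond the $n$th replication artificially, from the disclosed value. It then discloses $I$, using at most $n$ more replications, and implements the best member of $S$. Its loss is at most $\ell+n\kappa(M)$, so
$$\mathrm E\ell\ge R_{\rm scr}-\tilde O(c).\tag{11}$$

By (5), $\mathcal L\ge\ell$. By Lemma 3(b), $R_{\rm tie}\lesssim c^{2/3}$. This completes the proof if $k\ge c^{-2/3}$. For the remainder suppose that $k<c^{-2/3}$, so that $q=k$ and $L\le2\log(1/c)$.

Put $w=L^{-4}k^{-1/2}$. Let $i>j$ be the two best of all alternatives, with coordinates $(x,z)$, and define
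$$\ell'=(1-B|z|)\big[\kappa(x)\min\{N_i+N_j,H\}+|z|\mathbf 1\{\theta_I<\theta^*\}\big]\mathbf 1\{|z|\le w\}.$$
We claim that
$$\mathcal L\ge\ell+(1-\delta kn)(1-\delta H)\ell'-2n\kappa(\theta^*)-\delta Hg-w\mathbf 1\{g>0\}.\tag{12}$$

Only the case $|z|\le w$ needs proof. Let $e=\min\{M-\theta_I,|z|\}$. The bracket in (5) is at least $e+(\kappa(M)-\delta e)D(T-N)$, and the coefficient of $D$ is positive. Then (12) follows from $\Delta^N\ge1-\delta kn$ and the four inequalities
$$D(T-N)\ge(1-\delta H)\min\{T-N,H\},\qquad T-N\ge N_i+N_j-2n,$$
$$\kappa(M)-\delta e\ge(1-B|z|)\kappa(x)-\delta g,\qquad e\ge|z|\mathbf 1\{\theta_I<\theta^*\}-w\mathbf 1\{g>0\}.$$

The terms in (12) that involve $g$ are small relative to $\ell$. To see this, condition on the policy's history and apply Lemma 3(a) to each $\theta_l$, $l\notin S$, at the point $M_{-l}$. Because $\sum_{l\notin S}(\theta_l-M_{-l})^+\le g$, we obtain $\mathrm P(g>0)\le CL^3\,\mathrm Eg+\omega$. Also $\ell\ge\Delta^Ng\ge g/2$. Therefore
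$$R^\pi\ge(1-\beta_1)\mathrm E\ell+(1-\beta_2)\mathrm E\ell'-\tilde O(c),\tag{13}$$
where $\beta_1=2\delta H+CL^3w$ and $\beta_2=\delta kn+\delta H$. Both are below 1, with $\beta_1\lesssim k^{-1/2}$ and $\beta_2\lesssim c^{1/3}$.

It remains to bound $\mathrm E\ell'$. Fix a pair $i>j$, its level $x$, and all the other values. Suppose that their maximum $U$ is below $x$, with $U=-\infty$ if there are none. We may take $x$ to be typical for $i$, and for $j$ if $j\ge1$, because other levels contribute negligibly to (4).

By (3), the policy is now a randomized test that uses $N_i+N_j$ observations from $\texttt{Normal}(z,\sigma^2)$. Let it announce $z>0$ exactly when $I=i$.

Put $a=\min\{w,x-U\}$ and $u=a/L^2$. For $|z|<a$, the alternatives $i$ and $j$ are the two best, and a wrong announcement implies $\theta_I<\theta^*$. On that range the prior density of $(x,z)$ is at least $e^{-CL|z|}$ times its value at $z=0$. Moreover, $(1-B|z|)e^{-CL|z|}\ge e^{-|z|/u}$.

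The range $|z|\ge a$ contributes negligibly to the integral in Lemma 6(a). That lemma, together with the trivial lower bound 0, gives
$$\mathrm E\ell'\ge R_{\rm tie}-\tilde O\Big(\sum_{i\ge1}\mathrm E\Big[f_i(M_{-i})\Big(\frac cw+\min\Big\{c^{2/3},\frac c{\Gamma_{-i}}\Big\}\Big)\Big]\Big).$$
Here we used the fact that $x-U=\Gamma_{-i}$ when $x=\theta_j=M_{-i}$. Apply Lemma 3(b), splitting the range of $\Gamma_{-i}$ dyadically between $c^{1/3}$ and 1. The error is $\tilde O(c/w)=\tilde O(c\sqrt k)$.

Substitute this bound and (11) into (13). Since $\beta_1R_{\rm scr}\lesssim c\sqrt k$ and $\beta_2R_{\rm tie}\lesssim c$, the lower bound follows. □

**Proof of Theorem 2.** (a) Run Step 1 with $n'=\lceil L^9c^{-1/2}\rceil$, and implement its winner. This policy is hierarchical with $T_i\equiv n+n'$. By (9), $M-\theta_I\le C\eta\mathbf 1_{\mathcal A'_{C\eta}}$ outside a negligible event. By (5) and Lemmas 4 and 5, its loss is at most
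$$R_{\rm scr}+\tilde O(cq/n'+cn'+\eta^2)=R_{\rm scr}+\tilde O(\sqrt c).$$
The Gittins-index policy for the same $T_i$ does at least as well, by Lemma 1. Now use $R^*\ge R_{\rm scr}-\tilde O(c)$, which follows from (11).

(b) We first record two facts. By (1), $\mathcal L\ge\min\{\theta^*-\theta_I,1/B\}$, and a run that never stops has $\mathcal L\ge1/B$. Lemma 3(c), with $u=L^{-2}$, then shows that every policy satisfies
$$\mathrm P(\text{the best alternative is not implemented})\le C/L+L^2R^\pi.\tag{14}$$

Next, let $F_{-i}$ be the distribution function of $M_{-i}$, with density $f_{-i}$ on $(0,\infty)$. Let $\Sigma(x)=\sum_{l\ge1}(1-F_l(x))$. Choose $a\in(0,1/4]$, depending only on $B$, such that $2a\le\Sigma(B)$. Set $\mathcal X=\{x:a\le\Sigma(x)\le2a\}\subset[B,\infty)$.

On $\mathcal X$ we have $\prod_lF_l\ge1/2$ and $f_l\ge(1-F_l)/C$. Also $\sum_{l\ne i}(1-F_l)\ge1/C$. Indeed, either $1-F_i(x)\le a/2$, or else $x\le C$ and any other simulated alternative supplies the bound. Thus
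$$\min\{F_{-i},f_{-i}\}\ge1/C\ \text{ on }\mathcal X,\qquad\sum_i\int_{\mathcal X}f_i=a.\tag{15}$$

Now fix a hierarchical policy. Let $h=\lceil c^{-1/2}\rceil$ and $a_i(x)=\mathrm P(T_i\le h\mid\theta_i=x)$. By (15), $J_1+J_2\ge1/C$, where
$$J_1=\sum_i\int_{\mathcal X}f_iF_{-i}(1-a_i),\qquad J_2=\sum_i\int_{\mathcal X}f_if_{-i}\,a_i.$$

The quantity $J_1$ is at most the probability that the best alternative $i$ has $T_i>h$. In that event, either $T>h$ or the best alternative is not implemented. Since $cD(h)\ge\sqrt c/2$, (14) gives $J_1\le C/L+\tilde O(R^\pi/\sqrt c)$.

For $J_2$, fix $i$ and the other values, with $M_{-i}=x$ typical for $i$. Let $\theta_i=x+z$, where $|z|\le u=1/(L\sqrt h)$. Split $\{T_i\le h\}$ according to whether $i$ is implemented. Both parts depend on alternative $i$ only through its first $h$ outputs. The likelihood ratio of those outputs under $x+z$, relative to $x$, is at least $1/C$ outside a negligible event.

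The loss is at least $|z|$ if $z>0$ and $i$ is not implemented, or if $z<0$ and $i$ is implemented. In the first case $i$ is best, and in the second $i=I$. Summing over $i$ therefore counts each outcome at most twice. Integration over $z$ and the other values gives $u^2J_2\le CR^\pi+\omega$.

Combining the bounds yields $1/C\le C/L+\tilde O(R^\pi/\sqrt c)$. Since $L$ is large, (b) follows. □

**Proof of Corollary 1.** Part (a), and the upper bound on $R^*$ in part (b), follow from Theorem 1, $R_{\rm scr}\lesssim cq$ and $R_{\rm tie}\lesssim c^{2/3}$.

For the lower bound, (15) gives
$$\sum_{j<i}\Pi_{ij}((0,\infty))=\tfrac12\sum_i\int_0^\infty f_if_{-i}\ge1/C.$$
Hence $R^*\ge c^{2/3}/C-\tilde O(c\sqrt q)$. This suffices for $k\le C$. For larger $k$ it suffices to show that $cq\lesssim R^*$.

List the simulated alternatives in the order in which a policy first replicates or implements them, and then list the rest by label. With identical priors, the listed values are independent and identically distributed. Therefore
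$$\mathrm P(T\le k/4,\ \theta_I=\theta^*)\le\tfrac14+\tfrac1k+\mathrm P(\theta^*=0)\le\tfrac12 .$$
Since $D(t)\ge\frac12\min\{t,1/\delta\}$, we have $\mathrm P(T>k/4)\le CR^\pi/(cq)$. With (14), this gives $cq\lesssim R^\pi$, as required.

The ratio bound in (b) follows from $c\sqrt q/(c^{2/3}+cq)\le c^{1/6}/2$. Part (c) follows by comparing $c^{2/3}+cq$ with $\sqrt c$ in Theorem 2. □

## Section E: Computational Issues and Limits of the Results

Procedure SR needs no dynamic program on the joint state of the alternatives. The boundary $b$ is the same for every instance. Each index in (2) comes from a stopping problem with a scalar state and at most $L^4$ stages. The theorems assume that $b$ and the indices are known exactly, and we have not analyzed the effect of computing them on a grid.

The guarantees are asymptotic in character. The powers of $L$ were chosen to shorten the proofs, and they are too large to recommend at practical values of $c$. We report no numerical experiments. We also do not claim that $\sqrt k$ is the smallest gap that a tractable procedure can attain.

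The analysis assumes independent normal priors and output, known variances, and a common cost and duration for replications. It excludes the case in which both the sampling cost and the value of the known alternative are zero. That case, unknown variances, and the autocorrelated output discussed by Chick and Gans (2009, online companion, §D.1) are not settled here.

## References

Adusumilli, K. 2022. How to sample and when to stop sampling: The generalized Wald problem and minimax policies. arXiv:2210.15841.

Beyhaghi, H., L. Cai. 2023. Pandora's problem with nonobligatory inspection: Optimal structure and a PTAS. *Proc. 55th ACM Symposium on Theory of Computing*. arXiv:2212.01524.

Bowers, R., E. Lindgren, B. Waggoner. 2025. Combinatorial Markov search. arXiv:2502.08976.

Chawla, S., D. Christou, T. Dang. 2025. Commitment gap via correlation gap. arXiv:2508.20246.

Chernoff, H. 1961. Sequential tests for the mean of a normal distribution. *Proc. Fourth Berkeley Symposium on Mathematical Statistics and Probability*, vol. 1, 79–91.

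Chernoff, H. 1965. Sequential tests for the mean of a normal distribution III (small $t$). *Ann. Math. Statist.* **36** 28–54.

Chick, S. E., P. I. Frazier. 2012. Sequential sampling with economics of selection procedures. *Management Science* **58**(3) 550–569.

Chick, S. E., N. Gans. 2009. Economic analysis of simulation selection problems. *Management Science* **55**(3) 421–437, and online companion.

Chick, S. E., Z. Li, L. J. Hong. 2026. Economics of selection in ranking & selection: Neither fixed-precision nor fixed-budget. arXiv:2611.13451.

Dumitriu, I., P. Tetali, P. Winkler. 2003. On playing golf with two balls. *SIAM J. Discrete Math.* **16**(4) 604–615.

Fu, H., J. Li, D. Liu. 2023. Pandora box problem with nonobligatory inspection: Hardness and approximation scheme. *Proc. 55th ACM Symposium on Theory of Computing*. arXiv:2207.09545.

Fudenberg, D., P. Strack, T. Strzalecki. 2018. Speed, accuracy, and the optimal timing of choices. *American Economic Review* **108**(12) 3651–3684.

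Gittins, J. C., D. M. Jones. 1974. A dynamic allocation index for the sequential design of experiments. *Progress in Statistics*. North-Holland, 241–266.

Glazebrook, K. D. 1979. Stoppable families of alternative bandit processes. *J. Appl. Prob.* **16** 843–854.

Guha, S. 2026. Budgeted Bayesian bandits for future utilization. arXiv:2610.24156.

Jacka, S. D. 1993. Local times, optimal stopping and semimartingales. *Ann. Probab.* **21**(1) 329–339.

Kleinberg, R., B. Waggoner, E. G. Weyl. 2016. Descending price optimally coordinates search. *Proc. ACM Conference on Economics and Computation*. arXiv:1603.07682.

Komiyama, J., K. Ariu, M. Kato, C. Qin. 2024. Rate-optimal Bayesian simple regret in best arm identification. *Mathematics of Operations Research* **49**(3) 1629–1646.

Liang, A., X. Mu, V. Syrgkanis. 2022. Dynamically aggregating diverse information. *Econometrica* **90**(1) 47–80.

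Paulson, E. 1964. A sequential procedure for selecting the population with the largest mean from $k$ normal populations. *Ann. Math. Statist.* **35**(1) 174–180.

Russo, D. 2020. Simple Bayesian algorithms for best-arm identification. *Operations Research* **68**(6) 1625–1647.

Varaiya, P., J. Walrand, C. Buyukkoc. 1985. Extensions of the multiarmed bandit problem: The discounted case. *IEEE Trans. Automatic Control* **30**(5) 426–439.

Weber, R. 1992. On the Gittins index for multiarmed bandits. *Ann. Appl. Probab.* **2**(4) 1024–1033.

Whittle, P. 1980. Multi-armed bandits and the Gittins index. *J. Royal Stat. Soc. B* **42** 143–149.
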